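\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{^{\top}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\apar}{a_{\parallel}}
\newcommand{\aperp}{a_{\perp}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\re}{Re}

\title{Sharp Mismatch Thresholds for Primal-Dual Learning\\ in Any Dimension and under Any Waveform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A primal-dual learner for a constrained Markov decision process can lose stability when its two updates use different, time-varying constraint sensitivities. \citet{baelde} placed the threshold at a relative mismatch of $4\zeta$, where $\zeta$ is the reduced damping, for a scalar loop driven by one sinusoid and to first order in $\zeta$. We treat the same tangent recursion with any number of policy parameters and constraints, anisotropic curvature and arbitrary waveforms. As the primal step size tends to zero, we determine the worst-case exponent exactly, at any depth of the modulation that the two updates share. The resulting threshold is $\pi\zeta$ for the scalar loop and $2\zeta$ for orthogonal constraints of equal norm under isotropic curvature. It is smaller by an unbounded factor when the objective is nearly flat along the constraint surface. We also obtain the leading exponent of every almost periodic modulation, including at intersections of resonance tongues. Finally, without taking any limit, we show that the tolerated mismatch is determined up to absolute constants by two peak gains of the unmodulated loop. The constants do not depend on the dimension, the conditioning or the ratio of the step sizes.
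\end{abstract}

\section{Introduction}

Lagrangian methods for constrained Markov decision processes \citep{altman} use the constraint twice. The policy update, with step size $\eta$, differentiates a model of it. The multiplier update, with step size $\alpha$, integrates a measurement of it. In a changing environment these two signals need not respond to the policy in the same way, and their disagreement can feed energy into the oscillation of the primal-dual pair.

\citet{baelde} identified this mechanism and computed its threshold. Consider a scalar loop with curvature $a$ whose updates see the sensitivities $c(1+\varepsilon_\theta\sin\omega t)$ and $c(1+\varepsilon_\lambda\sin\omega t)$, with $\omega$ twice the natural frequency. Theorem~1 of that paper gives, to first order, the exponent and the instability condition
\begin{equation}\label{eq:source}
\mu\simeq\frac{|\varepsilon_\lambda-\varepsilon_\theta|}{4}\,c\sqrt{\eta\alpha}-\frac\eta2(a-\alpha c^2),
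\qquad
|\varepsilon_\lambda-\varepsilon_\theta|>4\zeta,\quad \zeta=\frac{a-\alpha c^2}{2c\sqrt r},
\end{equation}
where $r=\alpha/\eta$. It extends to problems that split exactly into scalar loops. The paper leaves two cases open: a constraint gradient that is not an eigenvector of the curvature, and constraints driven by different waveforms, whose tongues may intersect. Condition \eqref{eq:source} also gives no guarantee when the waveform is unknown or when $\zeta$ is not small.

We prove three results, all for the discrete recursion.
\begin{itemize}
\item[(R1)] \textbf{The exponent of a given modulation} (Lemma~\ref{lem:envelope}, Corollary~\ref{cor:tongues}). The leading exponent of any almost periodic modulation is the spectral abscissa of an explicit matrix. This contains \eqref{eq:source} and settles both open cases, to the same order.
\item[(R2)] \textbf{The sharp threshold over all modulations} (Theorem~\ref{thm:sharp}, Corollary~\ref{cor:closed}). As $\eta\to0$, the tolerated mismatch is $(\kappa^\star+o(1))/\sqrt r$, where $\kappa^\star$ is a minimum over the orbits of the undamped loop. Two curvatures determine $\kappa^\star$ within a factor $\pi/2$. The exact worst-case exponent is also found when the modulation common to both updates is not small.
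\item[(R3)] \textbf{The threshold at every timescale ratio} (Theorem~\ref{thm:all}, Corollary~\ref{cor:commuting}). Let $\gamma_\theta$ and $\gamma_\lambda$ be the peak responses of the policy and of the multiplier to an additive disturbance of their own updates. Under a step-size condition that makes the unmodulated loop stable, the tolerated mismatch lies between two absolute multiples of $(\eta\alpha\gamma_\theta\gamma_\lambda)^{-1/2}$.
\end{itemize}
The first result applies classical averaging. The second and third are the main contributions. Like \eqref{eq:source}, they concern the tangent linear-quadratic model with the projection of the multiplier inactive.

\section{Related work}

Averaging for almost periodic systems goes back to \citet{bogoliubov}. Resonances at sums of natural frequencies are classical in mechanics \citep{hsu,nayfeh}. So is the fact that a square wave pumps a single oscillator $4/\pi$ times as fast as a sinusoid of the same height, which accounts for the scalar value $\pi\zeta$ below. Worst-case analysis of planar switched systems is well developed \citep{margaliot,agrachev}. In higher dimension, \citet{colonius} characterize time-varying stability radii through a maximal Lyapunov exponent, which in general has no explicit form. \citet{chitour} bound the limit of that exponent for singularly perturbed switched systems. Our limit can be evaluated because the mismatch enters the step matrix symmetrically. Averaging a support function along the orbits of several oscillators also appears in the time-optimal control problem of \citet{fedorov}.

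The stability half of (R3) is a small-gain argument \citep{zames}, combined with a bound on the cross gain of the loop. Scaled small-gain conditions are necessary against time-varying perturbations with memory \citep{shamma}, and a peak gain gives the exact radius for one constant complex perturbation \citep{hinrichsen}. \citet{mehl} compute radii of dissipative Hamiltonian systems under constant perturbations. A modulated sensitivity is real, time-varying and memoryless, so these results do not give the instability half of (R3).

In optimization, \citet{lorenz} prove that the Chambolle--Pock method converges with a constant adjoint mismatch whose norm is below a multiple of the geometric mean of two strong convexity moduli. A Lagrangian has dual modulus zero, so that condition does not apply here. Our bound has the same geometric-mean form with inverse gains in place of the moduli, and it is necessary as well as sufficient. \citet{colombino} give sufficient matrix inequalities for gradient feedback with an inexact Jacobian.

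\section{Setup}

\subsection{The learner and its two sensitivities}

Let $\theta\in\mathbb R^d$ and $\lambda\in\mathbb R^K$ be the deviations of the policy parameter and of the multipliers from an active saddle. The curvature $A$ is symmetric positive definite, and the nominal constraint Jacobian $C\in\mathbb R^{K\times d}$ has full row rank. The homogeneous tangent recursion is
\begin{equation}\label{eq:rec}
\theta_{t+1}=\theta_t-\eta\,(A\theta_t+C_{\theta,t}\T\lambda_t),\qquad
\lambda_{t+1}=\lambda_t+\alpha\,C_{\lambda,t}\theta_t .
\end{equation}
Put $\delta=\sqrt{\eta\alpha}$, $x=\sqrt\alpha\,\theta$, $y=\sqrt\eta\,\lambda$ and $z=(x,y)$. Then $z_{t+1}=M_tz_t$ with
\[
M_t=\begin{pmatrix}I-\eta A&-\delta C_{\theta,t}\T\\ \delta C_{\lambda,t}&I\end{pmatrix}.
\]
We write $M$ for this matrix when $C_{\theta,t}=C_{\lambda,t}=C$. Vector norms $|\cdot|$ are Euclidean and $\|\cdot\|$ is the operator norm.

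\subsection{Exponent and tolerance}

\begin{definition}[Mismatch tolerance]
The exponent of a modulation is $\mu=\limsup_t t^{-1}\log\|M_{t-1}\cdots M_0\|$. The tolerance $h^\star$ is the supremum of the $h\ge0$ for which $\sup\mu<0$, where $\sup\mu$ is taken over all sequences with
\[
\|C_{\theta,t}-C\|\le h/2,\qquad \|C_{\lambda,t}-C\|\le h/2\qquad\text{for all }t.
\]
\end{definition}

Such a sequence has mismatch $\|C_{\lambda,t}-C_{\theta,t}\|\le h$. For one constraint with $\|C\|=c$, the number to compare with $4\zeta$ is therefore $h^\star/c$.

\section{The linearized loop}

Separate the common sensitivity $B_t=(C_{\theta,t}+C_{\lambda,t})/2$ from the scaled mismatch $H_t=\sqrt r\,(C_{\lambda,t}-C_{\theta,t})$, and define
\[
J(B)=\begin{pmatrix}0&-B\T\\ B&0\end{pmatrix},\qquad
Q(B,H)=\begin{pmatrix}-A+\frac\alpha2B\T B&\frac12H\T\\[2pt] \frac12H&\frac\alpha2BB\T\end{pmatrix}.
\]
All limits $\eta\to0$ are taken at fixed $A$, $C$ and $\alpha$. Expanding the exponential to second order and using $\delta^2=\eta\alpha$ gives, uniformly for bounded $B_t$ and $H_t$,
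\begin{equation}\label{eq:factor}
M_t=e^{\delta J(B_t)}\big(I+\eta\,Q(B_t,H_t)+O(\eta^{3/2})\big).
\end{equation}
The first factor is a rotation, and $Q$ is symmetric.

An \emph{orbit} is a solution of $\dot z=J(C)z$ in the time $\tau=\delta t$. Let $\varsigma$ range over the distinct positive singular values of $C$, and let $\mathcal E_\varsigma=\ker(C\T C-\varsigma^2I)$. The orbits are
\[
x=v+\sum_\varsigma(u_\varsigma\cos\varsigma\tau-u'_\varsigma\sin\varsigma\tau),\qquad
y=\sum_\varsigma\varsigma^{-1}C(u_\varsigma\sin\varsigma\tau+u'_\varsigma\cos\varsigma\tau),
\]
with $v\in\ker C$ and $u_\varsigma,u'_\varsigma\in\mathcal E_\varsigma$. Let $A_\alpha=A-\alpha C\T C$, let $A_\perp$ be the compression of $A$ to $\ker C$, and set
\[
\apar=\min_\varsigma\ \min_{u\in\mathcal E_\varsigma,\,|u|=1}u\T A_\alpha u,\qquad \aperp=\lambda_{\min}(A_\perp),
\]
with $\aperp=\infty$ if $d=K$. The first curvature damps the oscillating modes. The second damps motion along the constraint surface. Write $\avg{\cdot}$ for the long-time mean in $\tau$ and put $m=\frac12\sum_\varsigma(|u_\varsigma|^2+|u'_\varsigma|^2)$. Every orbit satisfies
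\begin{equation}\label{eq:means}
\begin{gathered}
\avg{|y|^2}=m,\qquad \avg{|x|^2}=m+|v|^2,\qquad \avg{|Cx|^2}=\avg{|C\T y|^2},\\
-\avg{z\T Q(C,0)z}=\avg{x\T A_\alpha x}=v\T Av+\tfrac12\sum_\varsigma\big(u_\varsigma\T A_\alpha u_\varsigma+(u'_\varsigma)\T A_\alpha u'_\varsigma\big)\ \ge\ \aperp|v|^2+\apar m .
\end{gathered}
\end{equation}

For results at fixed step sizes we assume
\begin{equation}\label{eq:steps}
\alpha C\T C\prec A\preceq\eta^{-1}I .
\end{equation}
In the scalar case the left inequality is the condition $\alpha c^2<a$, without which even the unmodulated loop fails to converge. Let $R(\omega)=(e^{i\omega}I-M)^{-1}$, with blocks indexed by $x$ and $y$, and define
\[
\gamma_\theta=\max_\omega\|R_{xx}(\omega)\|,\qquad \gamma_\lambda=\max_\omega\|R_{yy}(\omega)\| .
\]
The diagonal blocks are the same in the coordinates $(\theta,\lambda)$. For a scalar loop, $R_{yy}$ is the transfer function $H_\lambda$ of the additive channel in \citet{baelde}.

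\begin{proposition}[Gains of the unmodulated loop]\label{prop:gains}
Under \eqref{eq:steps}, $M$ has spectral radius below $1$, $\|M^t\|\le2$ for all $t\ge0$, and $\gamma_\theta,\gamma_\lambda\ge1$. Moreover $\|R_{xy}(\omega)\|=\|R_{yx}(\omega)\|\le6\sqrt{\gamma_\theta\gamma_\lambda}$ for every $\omega$.
\end{proposition}

The proof is in Appendix~\ref{app:gains}.

\section{The parametric channel}

We begin with a prescribed modulation. Almost periodic is meant in the sense of Bohr, which includes finite sums of continuous periodic functions with unrelated periods.

\begin{lemma}[Envelope matrix]\label{lem:envelope}
Let $C_{\theta,t}=C+r^{-1/2}E_\theta(\delta t)$ and $C_{\lambda,t}=C+r^{-1/2}E_\lambda(\delta t)$, where $E_\theta,E_\lambda$ are almost periodic matrix functions. As $\eta\to0$, $\mu/\eta$ tends to the largest real part of an eigenvalue of
\[
\bar G=\avg{e^{-\tau J(C)}\left[Q(C,0)+\begin{pmatrix}0&-E_\theta(\tau)\T\\ E_\lambda(\tau)&0\end{pmatrix}\right]e^{\tau J(C)}} .
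\]
\end{lemma}

\begin{corollary}[Tongues and their intersections]\label{cor:tongues}
Let $C=\sum_k\varsigma_kf_ke_k\T$ be a singular value decomposition with distinct $\varsigma_k$, and let $D=\operatorname{diag}(e_k\T A_\alpha e_k)$.
\begin{enumerate}
\item[(i)] Let $K=1$, $C=ce\T$, $E_\theta=p_\theta e\T\sin2c\tau$ and $E_\lambda=p_\lambda e\T\sin2c\tau$. Then
\[
\mu/\eta\to\max\big\{\tfrac14|p_\lambda-p_\theta|-\tfrac12(e\T Ae-\alpha c^2),\ -\aperp\big\}.
\]
\item[(ii)] Let $E_\lambda=-E_\theta=H/2$, where $f_k\T H(\tau)e_j=P_{kj}\sin((\varsigma_k+\varsigma_j)\tau)$ and $f_k\T H(\tau)v=(P_\perp v)_k\sin\varsigma_k\tau$ for $v\in\ker C$. Put $P_s=(P+P\T)/2$. The limit of $\mu/\eta$ is negative if and only if both matrices
\[
2D+P_s,\qquad 2D-P_s-\tfrac14P_\perp A_\perp^{-1}P_\perp\T
\]
are positive definite. It is positive if either has a negative eigenvalue.
\end{enumerate}
\end{corollary}

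By (i), the threshold \eqref{eq:source} holds in every dimension with $a=e\T Ae$, whether or not $e$ is an eigenvector. Part (ii) excites the principal tongues $2\varsigma_k$, the sum tongues $\varsigma_k+\varsigma_j$, and tongues at $\varsigma_k$ that couple an oscillating mode to the constraint surface. Their effects add, so lines that are each below threshold can destabilize the loop together. Other phases, repeated singular values and shifts of $C$ of order $r^{-1/2}$ are covered by Lemma~\ref{lem:envelope}. Proofs are in Appendix~\ref{app:envelope}.

Now let the modulation be arbitrary. Fix $\rho\ge0$ and a nonempty compact convex set $\cH\subset\mathbb R^{K\times d}$. For instance, $\cH=\{\operatorname{diag}(p)C:|p_k|\le\kappa\}$ gives each constraint its own unknown waveform. Let $\bar\mu$ be the supremum of $\mu$ over all sequences with $\|B_t-C\|\le\rho$ and $H_t\in\cH$. Define
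\[
S_\rho(T)=\sup\int_0^T\max_{H\in\cH}z(\tau)\T Q(B(\tau),H)\,z(\tau)\,d\tau ,
\]
the supremum being over piecewise constant $B$ with $\|B-C\|\le\rho$ and unit solutions of $\dot z=J(B)z$. Since $S_\rho$ is subadditive and $|S_\rho(T)|=O(T)$, the limit $\Lambda(\cH,\rho)=\lim_{T\to\infty}S_\rho(T)/T$ exists and equals $\inf_TS_\rho(T)/T$.

\begin{theorem}[Sharp mismatch threshold]\label{thm:sharp}
For every $d$, $K$, $A$, $C$ and $\alpha$:
\begin{enumerate}
\item[(i)] for every $\rho\ge0$, $\bar\mu/\eta\to\Lambda(\cH,\rho)$ as $\eta\to0$;
\item[(ii)] with the outer maximum taken over orbits of unit norm,
\[
\lim_{\rho\downarrow0}\Lambda(\cH,\rho)=\Lambda(\cH,0)=\max\avg{\max_{H\in\cH}y\T Hx-x\T A_\alpha x};
\]
\item[(iii)] if $\apar>0$, then
\begin{equation}\label{eq:kappa}
\lim_{\eta\to0}\sqrt r\,h^\star=\kappa^\star:=\min_{\text{orbits with }y\not\equiv0}\ \frac{\avg{x\T A_\alpha x}}{\avg{|x|\,|y|}} .
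\end{equation}
\end{enumerate}
\end{theorem}

The ratio in \eqref{eq:kappa} compares the energy that an orbit dissipates with the most that a unit mismatch can inject. An energy comparison normally gives only a sufficient condition for stability. Here the symmetry of $Q$ turns any energy gain into a growing mode. For $\rho>0$ this requires steering the rotation back to the identity at the end of each period. The proof is in Appendix~\ref{app:sharp}.

\begin{corollary}[Closed forms]\label{cor:closed}
Let $\apar>0$.
\begin{enumerate}
\item[(i)] We have $\kappa_0\le\kappa^\star\le\frac\pi2\kappa_0$, where
\[
\kappa_0=\begin{cases}\apar,&\aperp\ge\apar/2,\\ 2\sqrt{\aperp(\apar-\aperp)},&\aperp<\apar/2.\end{cases}
\]
The upper bound is attained for $d=K=1$, where $h^\star/c\sim\pi\zeta$. The lower bound is attained for $K\ge2$, $A=aI$ and $CC\T=c^2I$, where $h^\star/c\sim2\zeta$.
\item[(ii)] For $K=1$ and $d\ge2$,
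\[
\kappa^\star=\frac\pi2\,\inf_{w>0}\frac{\apar+2\aperp w^2}{\sqrt{1+w^2}+w^2\operatorname{arsinh}(1/w)} .
\]
\item[(iii)] For $d=K=1$, $\cH=[-\kappa,\kappa]$ and any common depth $\rho<c$, $\Lambda(\cH,\rho)$ has the sign of
\[
\int_0^\pi\max_{|b-c|\le\rho}\frac{\kappa|\sin\psi\cos\psi|-a\cos^2\psi+\alpha b^2/2}{b}\,d\psi .
\]
\end{enumerate}
\end{corollary}

A scalar reduction sees only $\apar$. When $\aperp\ll\apar$ it overestimates the tolerance by a factor of order $\sqrt{\apar/\aperp}$.

Theorem~\ref{thm:sharp} does not say how small $\eta$ must be for a given problem. The next result involves no limit and covers underdamped and overdamped loops alike.

\begin{theorem}[Threshold at every timescale ratio]\label{thm:all}
There is an absolute constant $L$ such that, for all $d$, $K$, $A$, $C$, $\eta$ and $\alpha$ satisfying \eqref{eq:steps},
\[
\frac{2/7}{\sqrt{\eta\alpha\,\gamma_\theta\gamma_\lambda}}\ \le\ h^\star\ \le\ \frac{L}{\sqrt{\eta\alpha\,\gamma_\theta\gamma_\lambda}} .
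\]
\end{theorem}

The proof, in Appendix~\ref{app:all}, gives $L=2\cdot10^6$, which we have not tried to optimize. The difficulty lies in the upper bound. A modulation acts on the policy in proportion to $|y_t|$ and on the multiplier in proportion to $|x_t|$, so it cannot imitate a resonant input near a zero crossing. We postpone the input to nearby steps at which the state is large enough to carry it.

\begin{corollary}[Explicit law for commuting curvature]\label{cor:commuting}
Suppose that $A$ commutes with $C\T C$ and that $2\alpha C\T C\preceq A\preceq\eta^{-1}I$. Let $(a_k,\varsigma_k^2)$, $k\le K$, be their joint eigenvalues on the row space of $C$. Then, up to absolute constants,
\[
(h^\star)^2\asymp\lambda_{\min}(A)\,\min_k\min\Big\{\frac{a_k}{r},\ \frac{\varsigma_k^2}{a_k}\Big\}.
\]
\end{corollary}

\section{Algorithmic consequences}

The lower bound of Theorem~\ref{thm:all} is a guarantee against every waveform. It requires only two frequency responses of the loop in a stationary environment.

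Slowing the multiplier helps only up to a point. For one constraint in the setting of Corollary~\ref{cor:commuting}, the relative tolerance $h^\star/c$ grows like $r^{-1/2}$ as $r$ decreases to $(a_1/c)^2$. It then stays at the order $\sqrt{\lambda_{\min}(A)/a_1}$, which can be arbitrarily small. The protection that a slow multiplier gives a scalar loop \citep[Corollary~1]{baelde} therefore does not extend to a mismatch that changes the direction of the constraint gradient.

A quadratic penalty on the nominal constraint adds a multiple of $C\T C$ to $A$. It raises $\apar$ and leaves $\aperp$ unchanged. By Corollary~\ref{cor:closed}, when $d>K$ the threshold $\kappa^\star$ eventually grows only like the square root of the penalty. Adding a multiple of $I$ raises both curvatures, and $\kappa^\star$ then grows linearly.

\section{Conclusion}

The mismatch tolerance of the tangent primal-dual recursion is given exactly by \eqref{eq:kappa} in the limit of a small primal step, and up to absolute constants by two additive gains throughout the range \eqref{eq:steps}. Neither statement needs a scalar reduction or a model of the waveform. The best constants in Theorem~\ref{thm:all} remain open. So does the effect of an active projection, which the experiments of \citet{baelde} show to matter at large amplitude.

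\appendix
\section{Deferred proofs}

\subsection{The envelope matrix}\label{app:envelope}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $G(\tau)$ be the matrix whose mean is $\bar G$. The expansion behind \eqref{eq:factor} shows that $w_t=e^{-\delta tJ(C)}z_t$ satisfies $w_{t+1}=(I+\eta G(\delta t)+O(\eta^{3/2}))w_t$, and $|w_t|=|z_t|$. Being almost periodic, $G$ is bounded and uniformly continuous, and its mean over $[\tau_0,\tau_0+T]$ tends to $\bar G$ uniformly in $\tau_0$. Given $\epsilon>0$, take $T$ large and $n=\lceil T/\delta\rceil$. Then $\eta n\to0$, and for small $\eta$ the propagator of $w$ over any $n$ consecutive steps is
\[
\Phi=I+\eta n(\bar G+\Xi),\qquad\|\Xi\|\le\epsilon .
\]

Let $\ell\in\mathbb R$ differ from the real part of every eigenvalue of $\bar G$. Apply Lyapunov's theorem separately on the stable and unstable invariant subspaces of $\bar G-\ell I$. This gives a symmetric $W$, negative definite on the first and positive definite on the second, with $W_1:=W(\bar G-\ell I)+(\bar G-\ell I)\T W\succ0$. For $\epsilon$ and then $\eta$ small enough,
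\[
e^{-2\ell\eta n}\Phi\T W\Phi-W=\eta n\big(W_1+O(\epsilon+\eta n)\big)\succeq0 .
\]
If $\ell$ exceeds the spectral abscissa of $\bar G$, then $-W$ defines a norm that grows by at most $e^{\ell\eta n}$ every $n$ steps, so $\mu\le\ell\eta$. If $\ell$ is below it, start from a vector with $w_0\T Ww_0>0$. This form is multiplied by at least $e^{2\ell\eta n}$ every $n$ steps, so $\mu\ge\ell\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tongues}]
In (ii), $\bar G$ is symmetric and its quadratic form is $\avg{z\T Q(C,H)z}$ along the orbit. Write
\[
e_k\T x=X_k\cos\varsigma_k\tau-Y_k\sin\varsigma_k\tau,\qquad f_k\T y=X_k\sin\varsigma_k\tau+Y_k\cos\varsigma_k\tau .
\]
We have $\avg{\sin((\varsigma_k+\varsigma_j)\tau)\sin\varsigma_k\tau\cos\varsigma_j\tau}=1/4$, and odd functions have mean zero. With \eqref{eq:means}, the form equals
\[
-\tfrac14X\T(2D-P_s)X-\tfrac14Y\T(2D+P_s)Y+\tfrac12X\T P_\perp v-v\T A_\perp v .
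\]
Maximizing over $v$ proves (ii). In (i), the common part $(E_\theta+E_\lambda)/2$ contributes a zero-mean multiple of $J(C)$ to $G$ and drops out. What remains is the form above with $P=p_\lambda-p_\theta$ and $P_\perp=0$.
\end{proof}

\subsection{The sharp threshold}\label{app:sharp}

We use the following result of \citet[Section~7]{jurdjevic}. If $X_0,\dots,X_p$ generate the Lie algebra of a compact connected matrix group, there is $T_0$ such that $\dot U=(X_0+\sum_lu_lX_l)U$ can be steered between any two elements of the group in time at most $T_0$, by piecewise constant controls with $|u_l|\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Consider $n=O(1/\delta)$ consecutive steps, numbered from $0$, and put $U_t=e^{\delta J(B_{t-1})}\cdots e^{\delta J(B_0)}$. Both $(\eta n)^2$ and $n\eta^{3/2}$ are $O(\eta)$, so \eqref{eq:factor} gives, uniformly over admissible sequences,
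\begin{equation}\label{eq:block}
U_n\T M_{n-1}\cdots M_0=I+\frac\eta\delta\big(Y_\eta+O(\delta)\big),\qquad Y_\eta=\delta\sum_{t<n}U_t\T Q(B_t,H_t)U_t .
\end{equation}
The matrix $Y_\eta$ is symmetric and bounded, and $\eta/\delta\to0$.

\emph{Upper bound in (i).} Fix $T$ and let $n=\lceil T/\delta\rceil$. For a unit vector $z$, the points $U_tz$ are exact samples of a solution of $\dot z=J(B)z$ with $B=B_t$ on $[\delta t,\delta(t+1))$. Comparing the sum with the integral gives $\lambda_{\max}(Y_\eta)\le S_\rho(T)+O(\delta)$. Every product of $n$ consecutive steps therefore has norm at most $1+(\eta/\delta)(S_\rho(T)+O(\delta))$. Hence $\limsup\bar\mu/\eta\le S_\rho(T)/T$. Let $T\to\infty$.

\emph{Part (ii).} At $\rho=0$, the mean of the integrand over $[0,T]$ is Lipschitz in the unit vector $z(0)$, uniformly in $T$, because the flow is an isometry. It converges for each $z(0)$ by almost periodicity, so it converges uniformly. With \eqref{eq:means} this gives the formula for $\Lambda(\cH,0)$. A unit solution with $\|B-C\|\le\rho$ stays within $\rho\tau$ of the orbit with the same initial point. Thus $S_\rho(T)\to S_0(T)$ as $\rho\downarrow0$ for each $T$. Since $\Lambda(\cH,0)\le\Lambda(\cH,\rho)\le S_\rho(T)/T$, continuity at $\rho=0$ follows.

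\emph{Lower bound in (i) for $\rho=0$.} Take a maximizing orbit in (ii). Let $H(\tau)$ be the projection of $Ny(\tau)x(\tau)\T$ on $\cH$ in the Frobenius norm. It is a continuous function of the orbit, hence almost periodic. It maximizes $y\T Hx-\|H\|_F^2/(2N)$, so it maximizes $y\T Hx$ up to $O(1/N)$. Apply Lemma~\ref{lem:envelope} with $E_\lambda=-E_\theta=H/2$. Then $\bar G$ is symmetric, and
\[
\lambda_{\max}(\bar G)\ge z(0)\T\bar Gz(0)\ge\Lambda(\cH,0)-O(1/N).
\]
Let $N\to\infty$.

\emph{Lower bound in (i) for $\rho>0$.} Fix $T$, and take $B$ and $z(0)$ that attain $S_\rho(T)$ up to $1$. Move $B$ slightly towards $C$, refine its partition, and on each piece choose the $H\in\cH$ that is optimal at the left endpoint. This gives a piecewise constant schedule $(B,H)$ with $\|B-C\|<\rho$ and $\int_0^Tz\T Q(B,H)z\,d\tau\ge S_\rho(T)-2$.

Let $\dot U=J(B)U$ with $U(0)=I$. As $E$ ranges over the $K\times d$ matrix units, $J(E)$ ranges over the generators of rotations in the coordinate planes $(x_j,y_k)$. Their brackets give the remaining coordinate planes, so they generate $\mathfrak{so}(d+K)$. Apply the controllability result with $X_0=J(C)$ and controls $\rho J(E)/(2dK)$. It extends the schedule, with any fixed $H\in\cH$, to a time $T'\in[T,T+T_0]$ at which $U(T')=I$, while keeping $\|B-C\|<\rho$. The symmetric matrix $Y=\int_0^{T'}U\T Q(B,H)U\,d\tau$ satisfies $\lambda_{\max}(Y)\ge S_\rho(T)-c_0$, with $c_0$ independent of $T$.

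Replace each piece, of value $(B^j,H^j)$ and length $\tau_j$, by $n_j=\lceil\tau_j/\delta\rceil$ steps with $B_t=\tau_jB^j/(n_j\delta)$ and $H_t=H^j$. Repeat this sequence with period $n=\sum_jn_j$. It is admissible for small $\eta$, it has $U_n=I$ exactly, and $Y_\eta\to Y$. By \eqref{eq:block} and continuity of eigenvalues, its monodromy matrix has spectral radius at least $1+(\eta/\delta)(\lambda_{\max}(Y)+o(1))$. Since $n\delta\to T'$, we get $\liminf\bar\mu/\eta\ge(S_\rho(T)-c_0)/T'$. Let $T\to\infty$.

\emph{Part (iii).} For $\cH_\kappa=\{H:\|H\|\le\kappa\}$ we have $\max_Hy\T Hx=\kappa|x||y|$. By \eqref{eq:means}, $\avg{x\T A_\alpha x}>0$ on unit orbits. So the minimum $\kappa^\star$ is attained and positive, and $\Lambda(\cH_\kappa,0)$ has the sign of $\kappa-\kappa^\star$. Put $h=\kappa/\sqrt r$.

If $\kappa<\kappa^\star$, part (ii) gives $\rho>0$ with $\Lambda(\cH_\kappa,\rho)<0$. For small $\eta$, every sequence allowed at level $h$ has $\|B_t-C\|\le h/2\le\rho$ and $H_t\in\cH_\kappa$. By (i), $h^\star\ge h$. If $\kappa>\kappa^\star$, part (i) with $\rho=0$ gives, for small $\eta$, a sequence with $B_t=C$, $H_t\in\cH_\kappa$ and $\mu>0$. It is allowed at level $h$, so $h^\star\le h$.
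\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
By \eqref{eq:means} and the Cauchy--Schwarz inequality, with $p=|v|^2/m$,
\[
\kappa^\star\ge\min_{p\ge0}\frac{\apar+\aperp p}{\sqrt{1+p}}=\kappa_0 .
\]
When $d=K$, only $v=0$ occurs, here and below. Now take an orbit with a single unit vector $u_\varsigma$ that attains $\apar$, and with $v$ of norm $w$ in a direction that attains $\aperp$. Its numerator in \eqref{eq:kappa} is $\apar/2+\aperp w^2$. Its denominator is
\[
\avg{|\sin\tau|\sqrt{\cos^2\tau+w^2}}=\frac2\pi\int_0^1\sqrt{t^2+w^2}\,dt=\frac{\sqrt{1+w^2}+w^2\operatorname{arsinh}(1/w)}\pi .
\]
By Jensen's inequality this is at least $\sqrt{1+4w^2}/\pi\ge\sqrt{1+2w^2}/\pi$. Taking $p=2w^2$ gives $\kappa^\star\le\frac\pi2\kappa_0$.

For $K=1$, every orbit with $y\not\equiv0$ has this form up to scaling, a time shift and the direction of $v$. This proves (ii), and gives $\kappa^\star=\pi\apar/2$ when $d=1$. For $K\ge2$, $A=aI$ and $CC\T=c^2I$, take $v=0$ and $u_c,u'_c$ orthonormal. Then $|x|=|y|=1$ at all times, and the ratio is $\apar=\kappa_0$.

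For (iii), write $z=(\cos\psi,\sin\psi)$, so that $\dot\psi=b\in[c-\rho,c+\rho]$, and change variables from $\tau$ to $\psi$. The displayed integral is the supremum of the contribution of one half-turn to $S_\rho$. Each half-turn lasts between $\pi/(c+\rho)$ and $\pi/(c-\rho)$, so $\Lambda$ has the same sign.
\end{proof}

\subsection{Gains of the unmodulated loop}\label{app:gains}

From here on \eqref{eq:steps} holds. Put $\sA=\eta A$, $\sC=\delta C$ and $\sD=\sA-\sC\T\sC\succ0$, so that $\|\sA\|\le1$ and $\|\sC\|\le1$. By conjugation it suffices to consider $\omega\in[0,\pi]$. Write $s=e^{i\omega}-1$ and $\bar\omega=2\pi/5$. We use $|s|=2\sin(\omega/2)\le\omega$, the bound $\sin\omega\ge\frac34\omega$ on $[0,\bar\omega]$, and
\begin{equation}\label{eq:modulus}
|s+a|^2=a^2+(1-a)|s|^2\qquad(0\le a\le1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gains}]
We adapt the modified energy of the symplectic Euler scheme and set
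\[
V=|x|^2+|y|^2+y\T\sC x-\tfrac12x\T\sD x .
\]
From $|y\T\sC x|\le\frac12(|y|^2+|\sC x|^2)$ we get $\frac12|z|^2\le V\le\frac32|z|^2$. With $g=\sA x+\sC\T y$, one step is $x_+=x-g$, $y_+=y+\sC x$. The increments of $|z|^2$, $y\T\sC x$ and $-\frac12x\T\sD x$ are respectively
\[
-2x\T\sA x+|g|^2+|\sC x|^2,\qquad |\sC x|^2-|g|^2+g\T\sD x,\qquad g\T\sD x-\tfrac12g\T\sD g .
\]
Their sum is $-\frac12(x+x_+)\T\sD(x+x_+)\le0$. Hence $\|M^t\|\le\sqrt3$.

Let $\Pi=s^2I+s\sA+\sC\T\sC$. For a complex unit vector $w$, we have $w^*\Pi w=s^2+as+b$ with $0\le b\le a\le1$. Both roots of this polynomial lie in the closed unit disc, so $\|\Pi^{-1}\|\le(|s|-1)^{-2}$ when $|s|>1$.

Suppose $M(X,Y)=e^{i\omega}(X,Y)$. Then $\Pi X=0$, and the energy identity forces $(1+e^{i\omega})X=0$. Since $\Pi$ is invertible at $\omega=\pi$, we get $X=0$ in all cases. Then $\sC\T Y=0$ and $Y=0$. So the spectral radius is below $1$. The mean of $e^{i\omega}R(\omega)$ over the circle is $I$, which gives $\gamma_\theta,\gamma_\lambda\ge1$.

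For $s\ne0$, block elimination gives
\[
R_{xx}=s\Pi^{-1},\qquad R_{yx}=\sC\Pi^{-1}=-R_{xy}\T,\qquad R_{yy}=s^{-1}(I-\sC\Pi^{-1}\sC\T).
\]
The bound on $\Pi^{-1}$ then yields
\begin{equation}\label{eq:high}
\|R_{xy}\|\le6\quad(\omega\ge\pi/2),\qquad \|R_{xx}\|,\|R_{yy}\|<40\quad(\omega\ge\bar\omega).
\end{equation}
If $(e^{i\omega}I-M)(X,Y)=(F^x,F^y)$, then $s|X|^2+X^*\sA X+\bar s|Y|^2=X^*F^x+(F^y)^*Y$. Taking imaginary parts gives the balance inequality
\begin{equation}\label{eq:balance}
\sin\omega\,\big||X|^2-|Y|^2\big|\le|X||F^x|+|Y||F^y| .
\end{equation}
Let $\gamma_-\le\gamma_+$ be the two gains in increasing order, and let $\omega_0=1/(4\gamma_+)$. Apply \eqref{eq:balance} to an input in the block with the smaller gain. For $\omega\in[\omega_0,\pi/2]$ we have $\sin\omega\ge1/(5\gamma_+)$, so
\[
\|R_{xy}(\omega)\|^2\le\gamma_-^2+\gamma_-/\sin\omega\le6\gamma_-\gamma_+ .
\]
For $\omega<\omega_0$, the resolvent identity reads
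\[
R_{xy}(\omega)-R_{xy}(\omega_0)=(e^{i\omega_0}-e^{i\omega})\big(R_{xx}(\omega)R_{xy}(\omega_0)+R_{xy}(\omega)R_{yy}(\omega_0)\big).
\]
It gives $\|R_{xy}(\omega)\|\le\frac53\|R_{xy}(\omega_0)\|\le6\sqrt{\gamma_-\gamma_+}$. For $\omega\ge\pi/2$, use \eqref{eq:high} and $\gamma_\pm\ge1$.
\end{proof}

\subsection{The threshold at every timescale ratio}\label{app:all}

Rename the blocks $x,y$ as $1,2$, in the order for which the inverse gains satisfy $\nu_1\le\nu_2\le1$. Superscripts denote blocks. For $j=1,2$, choose a frequency $\omega_j$ at which $\|R_{jj}\|$ is maximal, and complex vectors with
\begin{equation}\label{eq:peak}
(e^{i\omega_j}I-M)Z_j=F_j,\qquad |Z_j^j|=1,\qquad |F_j|=\nu_j,\qquad F_j\text{ supported in block }j .
\end{equation}
The first lemma moves the second peak to a frequency that is not too low.

\begin{lemma}[Raising the frequency]\label{lem:raise}
There are $\omega\in[\nu_2,\bar\omega]$ and vectors with $(e^{i\omega}I-M)Z=F$ such that $F$ is supported in block $2$, $|F|\le160\nu_2$, $|Z^2|=1$ and $|Z^1|\le4$.
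\end{lemma}

\begin{proof}
We have $R_{22}(\omega)^{-1}=sI+N(\omega)$, where $N=\sA+\sC\T\sC/s$ if block $2$ is $x$, and $N=\sC(sI+\sA)^{-1}\sC\T$ if it is $y$. In the first case, at $s=0$ the matrix $N$ is undefined while $R_{22}$ is continuous. We return to this point below. It suffices to find $\omega\in[\nu_2,\bar\omega]$ with
\[
\sigma_{\min}(sI+N(\omega))\le\min\{160\nu_2,\,9\omega\},
\]
because \eqref{eq:balance} then gives $|Z^1|^2\le1+9\omega/\sin\omega\le13$.

If $\omega_2\in[\nu_2,\bar\omega]$, take $\omega=\omega_2$. If $\omega_2>\bar\omega$, then $\nu_2>1/40$ by \eqref{eq:high}. In that case take $\omega=\bar\omega$, where $\|sI+N\|\le4$ by \eqref{eq:modulus}.

Finally let $\omega_2<\nu_2$. Write $N(\omega)=\sum_ln_l(\omega)\Gamma_l$ with constant matrices $\Gamma_l\succeq0$, where each $n_l$ is either $1$ or $1/(s+a_l)$ with $a_l\in[0,1]$. Put $N_+=\sum_l|n_l|\Gamma_l\succ0$. For $0<\omega\le1$ the arguments of the $n_l$ lie in $[-2\pi/3,0]$. So $W=e^{i\pi/3}N_+^{-1/2}NN_+^{-1/2}$ has Hermitian part $\re W\succeq\frac12I$, and $\|W\|\le1$ by the Cauchy--Schwarz inequality. It follows that $\re W^{-1}=W^{-*}(\re W)W^{-1}\succeq\frac12I$. Thus $|w^*Nw|\ge\frac12w^*N_+w$ and $|w^*N^{-1}w|\ge\frac12w^*N_+^{-1}w$ for all $w$, which gives
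\[
\tfrac12\lambda_{\min}(N_+)\le\sigma_{\min}(N)\le2\lambda_{\min}(N_+).
\]
By \eqref{eq:modulus}, $N_+$ is nonincreasing in $\omega$. Hence, for $0<\omega'\le\nu_2$,
\[
\sigma_{\min}(N(\nu_2))\le4\sigma_{\min}(N(\omega'))\le4\big(\|R_{22}(\omega')\|^{-1}+\omega'\big).
\]
Let $\omega'\downarrow\omega_2$, which also covers $\omega_2=0$. We get $\sigma_{\min}(N(\nu_2))\le8\nu_2$, so $\omega=\nu_2$ has the required property.
\end{proof}

The second lemma moves a small input away from the zero crossings of two oscillations.

\begin{lemma}[Postponing an input]\label{lem:postpone}
Let $0<\omega\le\bar\omega$ and let $W_1,W_2$ be complex vectors. Call a step $t$ \emph{good} if $|\re(W_le^{i\omega t})|\ge|W_l|/5$ for $l=1,2$. There are infinitely many good steps. Suppose that $\hat z_{t+1}=M\hat z_t+k_t+\xi_t$ with $|\xi_t|\le\beta$ for $t\ge0$. Then there is a sequence with $z_{t+1}=Mz_t+k_t+\tilde\xi_t$ such that
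\[
|z_t-\hat z_t|\le6\beta/\omega,\qquad|\tilde\xi_t|\le6\beta,\qquad \tilde\xi_t=0\text{ unless $t$ is good}.
\]
\end{lemma}

\begin{proof}
For a complex vector $W$, write $W\T W=be^{-2i\phi_0}$ with $0\le b\le|W|^2$. Then
\[
|\re(We^{i\phi})|^2=\tfrac12(|W|^2-b)+b\cos^2(\phi-\phi_0)\ge\tfrac12|W|^2\cos^2(\phi-\phi_0).
\]
Since $\sin(\pi/10)/\sqrt2>1/5$, the phases that fail the test for $W$ lie in an open arc of length $\pi/5$ modulo $\pi$. Let $n=\lfloor\bar\omega/\omega\rfloor$, so that $n\omega\in(\pi/5,2\pi/5]$. The phases of the steps $t$, $t+n$ and $t+2n$ are pairwise at least $\pi/5$ apart modulo $\pi$. Each $W_l$ excludes at most one of them, so one of them is good. Call it $t'$.

Define
\[
\tilde\xi_u=\sum_{t:\,t'=u}M^{u-t}\xi_t,\qquad \Delta_u=\sum_{t:\,t<u\le t'}M^{u-1-t}\xi_t,\qquad z_u=\hat z_u-\Delta_u .
\]
Then $M\Delta_u+\xi_u=\Delta_{u+1}+\tilde\xi_u$, which gives the recursion for $z$. The first sum has at most $3$ terms and the second at most $2n\le3/\omega$. Every term has norm at most $2\beta$ by Proposition~\ref{prop:gains}.
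\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $\epsilon=\delta h/2$. A sequence $z_t$ solves the recursion for some modulation allowed at level $h$ if and only if the input $g_t=z_{t+1}-Mz_t$ satisfies
\begin{equation}\label{eq:cone}
|g_t^1|\le\epsilon|z_t^2|,\qquad|g_t^2|\le\epsilon|z_t^1|\qquad\text{for all }t.
\end{equation}
For the ``if'' direction, take $\delta(C_{\theta,t}-C)=-y_t(g^x_t)\T/|y_t|^2$ and $\delta(C_{\lambda,t}-C)=g^y_tx_t\T/|x_t|^2$, with the value zero when a denominator vanishes.

\emph{Lower bound.} Let $\ell_x$ and $\ell_y$ be the $\ell^2$ norms of $x$ and $y$ over a finite interval starting at $t_0$, and let $\gamma=\sqrt{\gamma_\theta\gamma_\lambda}$. Parseval's identity, causality, \eqref{eq:cone} and Proposition~\ref{prop:gains} give
\[
\ell_x\le c_1|z_{t_0}|+\epsilon(\gamma_\theta\ell_y+6\gamma\ell_x),\qquad
\ell_y\le c_1|z_{t_0}|+\epsilon(6\gamma\ell_y+\gamma_\lambda\ell_x),
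\]
where $c_1$ depends only on $M$. So $\ell=\sqrt{\gamma_\lambda}\,\ell_x+\sqrt{\gamma_\theta}\,\ell_y$ satisfies $\ell\le c_2|z_{t_0}|+7\epsilon\gamma\ell$. If $7\epsilon\gamma<1$, then $\sum_{t\ge t_0}|z_t|^2\le c_3|z_{t_0}|^2$, with $c_3$ independent of $t_0$ and of the modulation. These tail sums contract by the factor $1-1/c_3$ at each step, so $\sup\mu<0$. Hence $h^\star\ge2/(7\delta\gamma)$.

\emph{Upper bound.} Let $q=\sqrt{\nu_1/\nu_2}$, so that $1/\gamma=q\nu_2$. We construct a sequence that does not tend to zero and satisfies \eqref{eq:cone} with $\epsilon\le10^6q\nu_2$. The corresponding modulation has $\mu\ge0$, which gives $L=2\cdot10^6$.

\emph{Case 1: $q\ge10^{-3}$.} It suffices to reach $\epsilon\le10^3\nu_2$. If $\nu_2\ge1/40$, take a constant sequence with $y\ne0$ and $x=-\sA^{-1}\sC\T y$. Its input is $(0,-\sC x)$, so $\epsilon=1$ works. Otherwise $\omega_1,\omega_2<\bar\omega$ by \eqref{eq:high}, and \eqref{eq:balance} gives
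\begin{equation}\label{eq:bal2}
\omega_j\big||Z_j^1|^2-|Z_j^2|^2\big|\le\tfrac43\nu_j .
\end{equation}

Suppose $\omega_j\ge100\nu_j$ for some $j$. By \eqref{eq:bal2}, both blocks of $Z_j$ have norm at least $0.9$. Apply Lemma~\ref{lem:postpone} at frequency $\omega_j$ with
\[
\hat z_t=\re(Z_je^{i\omega_jt}),\qquad k_t=0,\qquad \xi_t=\re(F_je^{i\omega_jt}),\qquad W_l=Z_j^l .
\]
At good steps both blocks of $z_t$ have norm at least $0.18-0.06$, and the input has norm at most $6\nu_j$. At other steps the input is zero. So $\epsilon=50\nu_j$ works.

Suppose instead that $\omega_j<100\nu_j$ for both $j$. By \eqref{eq:bal2}, $\omega_j^2|Z_j|^2\le2\omega_j^2+\frac43\omega_j\nu_j\le(142\nu_j)^2$. So $|(I-M)Z_j|\le143\nu_j$. Rescaling the real or the imaginary part of $Z_j$ by a factor at most $\sqrt2$ gives a real $w_j$ with $|w_j^j|=1$ and $|(I-M)w_j|\le203\nu_j$. One of $w_1$, $w_2$ and $w_1+w_2$ has both blocks of norm at least $1/2$. As a constant sequence, it satisfies \eqref{eq:cone} with $\epsilon=812\nu_2$.

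\emph{Case 2: $q<10^{-3}$.} We combine a large constant state in block $1$ with an oscillation in block $2$. Here $\nu_1<1/40$, so \eqref{eq:bal2} holds for $j=1$. Proposition~\ref{prop:gains} gives $|Z_1^2|\le6\gamma\nu_1=6q$. Hence $\omega_1\le1.4\nu_1$ and $|(I-M)Z_1|\le3\nu_1$. Rescaling a real or imaginary part gives a real $w$ with
\[
|w^1|=1,\qquad|w^2|\le9q,\qquad|(I-M)w|\le5\nu_1 .
\]
Take $\omega$, $Z$ and $F$ from Lemma~\ref{lem:raise}. Apply Lemma~\ref{lem:postpone} with $W_1=W_2=Z^2$ and
\[
\hat z_t=\frac{w}{100q}+\re(Ze^{i\omega t}),\qquad k_t=\re(Fe^{i\omega t}),\qquad \xi_t=\frac{(I-M)w}{100q},\qquad\beta=\frac{q\nu_2}{20}.
\]
Since $\omega\ge\nu_2$, we have $|z_t-\hat z_t|\le0.3q<0.01$.

The input to block $1$ has norm at most $0.3q\nu_2$ and occurs only at good steps, where $|z_t^2|\ge0.2-0.09-0.01=0.1$. The input to block $2$ has norm at most $161\nu_2$, and at every step
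\[
|z_t^1|\ge\frac1{100q}-4.01\ge\frac1{200q}.
\]
So \eqref{eq:cone} holds with $\epsilon=32\,200\,q\nu_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:commuting}]
The hypotheses imply \eqref{eq:steps}. In a joint eigenbasis the unmodulated loop splits into blocks. A direction in $\ker C$ on which $\sA$ has eigenvalue $a$ has response $1/(s+a)$, whose peak is $1/a$ by \eqref{eq:modulus}.

Each remaining block is a scalar loop with $a=\eta a_k\le1$ and $b=\delta\varsigma_k$, where $b^2\le a/2$. For it, $\Pi=s^2+as+b^2$ and
\[
\frac1{R_{xx}}=\frac\Pi s=a-\frac{|s|^2+b^2}2+i\sin\omega\Big(1-\frac{b^2}{|s|^2}\Big).
\]
The real part is at least $a/4$ when $|s|^2\le a$. The imaginary part is at least $3a/8$ when $|s|^2\ge a$ and $\omega\le\bar\omega$. With \eqref{eq:high}, this gives $|R_{xx}|\le40/a$ at all frequencies. At $|s|=b$ we have $|R_{xx}|\ge1/a$. Therefore $\gamma_\theta\asymp1/(\eta\lambda_{\min}(A))$.

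Next, $R_{yy}=(s+a)/\Pi$ equals $a/b^2$ at $s=0$. At $|s|=b$ its modulus is at least $1/a$, because $|s+a|\ge b$ by \eqref{eq:modulus}. For $|s|\ge a$ we have $|R_{yy}|\le2|R_{xx}|\le80/a$. For $|s|\le a$, the identity $b^2/\Pi=1-(s+a)R_{xx}$ gives $|R_{yy}|\le162a/b^2$. Therefore
\[
\gamma_\lambda\asymp\max_k\max\Big\{\frac1{\eta a_k},\ \frac{a_k}{\alpha\varsigma_k^2}\Big\}.
\]
Substituting both gains in Theorem~\ref{thm:all} proves the claim.
\end{proof}

\end{document}
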